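# Local tests force slow mixing on Markov equivalence classes of sparse directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampler of He, Jia and Yu moves on completed PDAGs with $p$ vertices and at most $n$ edges. Their supplement proposes tests of its reversibility conditions that look only near the modified edges, while validity still requires path searches. We ask whether all the tests can be local. We give a perfect operator set whose tests have radius two. We then prove that, for $\log p\ll n/p\le p^{1/9-\varepsilon}$, every chain with such tests, operators of bounded size and a roughly uniform stationary distribution needs $\exp\{(1/2-o(1))\,n/p\}$ steps to mix. The bound holds from almost every starting state and does not require reversibility. It also covers growing radii and operators that modify $o(n/p)$ edges.

## 1. Introduction and preliminary results

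He, Jia and Yu [1] explore Markov equivalence classes of directed acyclic graphs (DAGs) by a random walk on their completed partially directed acyclic graphs (completed PDAGs). Each step must decide which operators may be applied. The supplement [2] proposes checking three of the conditions, $\mathbf{iu}_3$, $\mathbf{id}_3$ and $\mathbf{dd}_2$, within distance two of the modified edges. Chickering's validity conditions [3] still involve paths through the whole graph.

A natural next step is to redesign the operator set so that these searches disappear too. We show that this can be done, but that every such design mixes exponentially slowly in the average degree once that degree is much larger than $\log p$.

The slow-mixing results closest to ours have other causes. Bernstein and Tetali [4] study edge reversals inside one equivalence class. Zhou and Chang [5] show that the operators of [1] can be trapped by local modes of a posterior distribution. Here the target is flat, and one bound covers all operator sets with local tests. We know of no earlier bound of this kind.

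Query lower bounds for acyclicity [6, 7] concern a single decision on a specially designed input. A sampler may refuse every move it cannot certify, so we must instead show that the refused moves are indispensable in typical classes. The structural results of [8, 9] concern random DAGs, which weight each class by its size. We therefore derive our own estimates for uniformly random classes. Two general methods are borrowed: switching [10], and changing a graph outside the view of a test, as in local certification [11].

The rest of this section fixes notation. Section 2 gives examples and states the results, and Section 3 contains the proofs.

### 1.1. Completed PDAGs

All graphs have vertex set $V=\{1,\dots,p\}$. A directed edge is called an *arrow*. Distances, degrees, neighbours, triangles, cliques and independent sets refer to the skeleton, denoted by $G$. *Chain components* are the connected components formed by the undirected edges. We write $\Pi_x$ for the set of parents of $x$.

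We identify the class $[\mathcal D]$ of a DAG $\mathcal D$ with its completed PDAG, whose arrows are those shared by all members of the class.

**Lemma 1** (Verma and Pearl [12]; Andersson, Madigan and Perlman [13]).

(i) *Two DAGs are equivalent if and only if their skeletons and v-structures agree.*

(ii) *A graph is a completed PDAG if and only if it has no partially directed cycle, its chain components are chordal, vertices in the same chain component have the same parents, and every arrow is strongly protected.*

An arrow $x\to y$ is *strongly protected* if it forms an induced subgraph together with one of the following:

- (a) $w\to x$;
- (b) $w\to y$;
- (c) $x\to w\to y$;
- (d) $x-w\to y$ and $x-w'\to y$, where $w\ne w'$.

In each case, every additional vertex is a parent of $x$ or of $y$.

### 1.2. Operators and perfect sets

Let $\mathcal S_p^n$ be the set of completed PDAGs $\mathcal C$ with $n_{\mathcal C}\le n$ edges, and let $\nu$ be the uniform distribution on it.

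An *operator* assigns a new status (absent, undirected, or directed either way) to some pairs of vertices, producing a *modified graph*. A *consistent extension* of the modified graph is a DAG with the same skeleton and v-structures that contains all its arrows. If one exists, its class is the *result* of the operator. The operator is *valid* if, in addition, the modified edges occur in the result. The six types used in [1] are InsertU, DeleteU, InsertD, DeleteD, MakeV and RemoveV. Each modifies at most two pairs.

A set of valid operators with results in $\mathcal S_p^n$ is *perfect* if different operators on a state have different results, every move can be undone in one step, and the moves connect $\mathcal S_p^n$. Its chain applies a uniformly chosen operator at each step. The stationary distribution $\pi$ is proportional to the number $M(\mathcal C)$ of available operators. For the six types, $1\le M(\mathcal C)\le p^3$, so

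$$p^{-3}\le \pi/\nu\le p^3. \tag{1.1}$$

The set in Definition 9 of [1] is proved there to be perfect. We need two of its rules.

- A valid InsertD $x\to y$ is admitted if $n_{\mathcal C}<n$ and ($\mathbf{id}_3$) the result contains $y\to u$ for every common child $u$ of $x$ and $y$.
- A valid DeleteD $x\to y$ is admitted if ($\mathbf{dd}_2$) the result contains $v\to y$ for every $v\in\Pi_y\setminus(\Pi_x\cup\{x\})$.

## 2. Examples, a local perfect set and a lower bound

We first define locality and give two examples. We then construct a perfect set with local tests, and finally state the lower bound.

### 2.1. Local tests and examples

For $X\subseteq V$, let $B_\rho(\mathcal C,X)$ be the labelled subgraph of $\mathcal C$ induced by the vertices within distance $\rho$ of $X$.

**Definition 1** (Local chain). Consider an operator on $\mathcal C$, and let $X$ be the set of endpoints of its modified pairs. The operator is *$\rho$-safe* if its modified graph has a consistent extension whenever it is applied to a completed PDAG $\mathcal C^*$ with

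$$n_{\mathcal C^*}=n_{\mathcal C}\qquad\text{and}\qquad B_\rho(\mathcal C^*,X)=B_\rho(\mathcal C,X).$$

A Markov chain on $\mathcal S_p^n$ is *$(\rho,s)$-local* if each possible transition between different states is made by a $\rho$-safe operator that modifies at most $s$ pairs.

Suppose a test reads only the operator, $n_{\mathcal C}$ and $B_\rho(\mathcal C,X)$, and never admits an invalid operator. Then every operator it admits is $\rho$-safe. Definition 1 places no restriction on the transition probabilities, so it also covers lazy chains and Metropolis corrections.

**Example 1.** A valid operator need not be safe. Let $\mathcal C$ consist of two disjoint paths $v_0\to\dots\to v_{2\rho+2}$ and $v'_0\to\dots\to v'_{2\rho+2}$, with two further parents of $v_0$ and two others of $v'_0$. InsertD $v'_{\rho+1}\to v_{\rho+1}$ is valid. Now replace one arrow into $v'_0$ by $v_{2\rho+2}\to v'_0$. The ball of radius $\rho$ and the number of edges are unchanged, but the insertion creates a cycle.

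**Example 2.** Two of the tests printed in [2] reject operators that [1] admits. Let $\mathcal C$ have edges $a\to x\leftarrow w$ and $w-y$. InsertD $x\to y$ results in the graph with edges $a\to x\leftarrow w$ and $w\to y\leftarrow x$. On this graph DeleteD $x\to y$ is valid, and $\mathbf{dd}_2$ holds because $w\in\Pi_x$. Algorithm 1.1.3 of [2] rejects it, since $w\to y$ is not strongly protected after the deletion.

Next add $x\to u\leftarrow y$ to $\mathcal C$. InsertD $x\to y$ satisfies $\mathbf{id}_3$, because its result contains $w\to y\to u$. Algorithm 1.1.2 leaves $w-y$ undirected, finds $y\to u$ unprotected, and rejects. Thus parts (ii) and (iii) of Theorem 1 in [2] fail as printed. We do not use that theorem, and our lower bound covers any local repair of these tests.

### 2.2. A perfect set with local tests

Consider the following candidate operators.

- **(L1)** InsertU or DeleteU $x-y$, where $\Pi_x=\Pi_y$ and, in the graph that contains $x-y$, the undirected neighbours of one endpoint form a clique.
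- **(L2)** InsertD or DeleteD $x\to y$, where $y$ has no children and no undirected neighbours.
- **(L3)** MakeV or RemoveV $x\to y\leftarrow z$, where $y$ is adjacent only to $x$ and $z$. The vertices $x,z$ must be nonadjacent, with no parents and no undirected neighbour other than $y$.

Let $\mathcal O^{\rm loc}$ consist of the candidates whose modified graph has at most $n$ edges and has all its arrows strongly protected.

**Theorem 1** (A local perfect set). *For all $p\ge2$ and $n\ge1$, the set $\mathcal O^{\rm loc}$ is perfect on $\mathcal S_p^n$. Whether an operator belongs to it is determined by $n_{\mathcal C}$ and $B_2(\mathcal C,X)$.*

Thus a correct sampler needs no path searches. The irreducibility argument follows Bernstein and Tetali [4, Section 4].

### 2.3. The lower bound

Put $r=n/p$ and fix $\varepsilon>0$. We let $p\to\infty$, with $n,\rho,s$ depending on $p$, and assume

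$$r/\log p\to\infty,\qquad \rho\ge2,\qquad r^{2\rho+5}\le p^{1-\varepsilon},\qquad 1\le s=o(r). \tag{2.1}$$

For $\rho=2$ this permits $r=p^\alpha$ with any $0<\alpha<1/9$. For $r=p^{o(1)}$ it permits radii up to $(1/2-\varepsilon)\log p/\log r$.

An *initial half* of $\mathcal C$ is a set $U$ of $\lfloor p/2\rfloor$ vertices such that every edge between $U$ and $V\setminus U$ is an arrow leaving $U$. Let $\mathcal H(\mathcal C)$ be the family of initial halves.

**Theorem 2** (Slow mixing of local chains). *Assume (2.1). Let $\{e_t\}$ be a $(\rho,s)$-local chain with transition matrix $Q$. Suppose it has a stationary distribution $\pi$ with $e^{-o(r)}\le\pi/\nu\le e^{o(r)}$, and let $e_0\sim\pi$. There is $\beta=e^{-(1/2-o(1))r}$ such that the following hold for all $t\ge0$.*

(i) *With probability at least $1-(t+1)\beta$,*
$$\emptyset\ne\mathcal H(e_0)\subseteq\mathcal H(e_1)\subseteq\dots\subseteq\mathcal H(e_t).$$

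(ii) *$\mathbb E\,\|Q^t(e_0,\cdot)-\pi\|_{\rm TV}\ge1-(t+2)\beta$. In particular, the mixing time is at least $\exp\{(1/2-o(1))\,n/p\}$.*

(iii) *For some integer $h$, the event $\mathcal A=\{\mathcal C:|\mathcal H(\mathcal C)|\ge h\}$ satisfies $\pi(\mathcal A)\pi(\mathcal A^c)\ge e^{-o(r)}$ and $\mathbb P(e_0\in\mathcal A,\ e_1\notin\mathcal A)\le\beta$.*

By (1.1), Theorem 2 applies to every perfect set of the six types with local tests, including $\mathcal O^{\rm loc}$.

Part (i) has a direct statistical meaning. With high probability, a run of $e^{r/3}$ steps gives estimated probability zero to at least $\lfloor p^2/4\rfloor$ arrows, however it is reweighted. Under $\nu$ all arrows are equally likely. Part (iii) shows that the bottleneck is not caused by labels, since $\mathcal A$ is invariant under permutations of $V$.

The operators of [1], which use path searches, do not have the rigidity in part (i).

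**Proposition 1.** *Assume (2.1), and let $\{e_t\}$ be the stationary chain of the perfect set in [1]. For large $p$,*
$$\mathbb P\{\mathcal H(e_0)\not\subseteq\mathcal H(e_1)\}\ge p^{-4}.$$

Proposition 1 is not an upper bound on the mixing time of that chain. We also do not claim that the constant $1/2$ is optimal. Theorem 2 leaves open the range $n=O(p\log p)$, which includes the sparse experiments of [1].

## 3. Proofs

Subsection 3.1 proves Theorem 1. The next three subsections describe a typical completed PDAG and show that safe operators preserve its initial halves. Proposition 1 and Theorem 2 then follow.

### 3.1. Proof of Theorem 1

*Validity, distinct results and reversibility.* Every candidate preserves the first three conditions of Lemma 1(ii). This is immediate for (L2) and (L3).

For (L1), let $y$ be the endpoint whose undirected neighbours form a clique. It is simplicial in the undirected part both before and after the move, so chordality is preserved. Undirected neighbours still have equal parent sets. A partially directed cycle could therefore be shortened to a directed cycle, which is impossible because no arrow has changed.

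Hence the modified graph of an admitted operator is a completed PDAG and equals the result. The operators are therefore valid and have different results. The inverse of an admitted operator is a candidate of the same kind whose modified graph is $\mathcal C$, so it is admitted too.

*Locality.* Conditions (L1)–(L3) can be read in $B_1(\mathcal C,X)$. An arrow can lose protection only if its configuration contains a modified pair. Both its ends are then within distance one of $X$, so its protection can be decided in $B_2(\mathcal C,X)$.

*Irreducibility.* By reversibility, it suffices to reduce the number of edges of any nonempty $\mathcal C$.

If there is an undirected edge, choose one at a simplicial vertex of a chain component and delete it by (L1). Only configuration (d) uses undirected edges. If it loses $x-w$, then $x\to y\leftarrow w$ is configuration (b). So the deletion is admitted.

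Otherwise $\mathcal C$ is a DAG. In a DAG, an arrow $v\to y$ is unprotected exactly when $\Pi_y=\Pi_v\cup\{v\}$. Choose a nonisolated sink $y$. Changing the edges at $y$ does not affect the protection of other arrows.

- If $|\Pi_y|=1$, delete the arrow into $y$.
- If $|\Pi_y|\ge3$, let $v$ be the last parent in a topological order. After deleting $x\to y$ with $x\ne v$, only $v\to y$ can be unprotected. This happens for at most one $x$, so some deletion is admitted.
- If $\Pi_y=\{x,z\}$ and one of the two, say $z$, has a parent, delete $x\to y$. If neither has a parent, apply RemoveV and then (L1). □

### 3.2. Counting completed PDAGs

From now on we assume (2.1) and take $p$ large. Thus $r\le p^{1/9}$, $\rho\log r\le\log p=o(r)$, and $c^\rho=p^{o(1)}$ for every constant $c>0$.

Let $N_m$ be the number of classes with exactly $m$ edges, and let $\mathbb P_m$ be the uniform distribution on them. A vertex of a set $P$ is *universal* if it is adjacent to all other vertices of $P$. The universal vertices form a clique, and removing them leaves a set without universal vertices. Lemma 1(i) gives four facts.

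- **(F1)** The nonuniversal parents of $z$ are the parents that occur in v-structures at $z$. They are therefore determined by the class.
- **(F2)** Suppose $\mathcal D'$ arises from $\mathcal D$ by deleting arrows into $z$. Then $[\mathcal D']$, $z$ and the parent set of $z$ in $\mathcal D$ determine $[\mathcal D]$. Indeed, the v-structures of $\mathcal D$ at other vertices are those of $\mathcal D'$ whose ends are nonadjacent in $\mathcal D$.
- **(F3)** Suppose a DAG $\mathcal D^+$ arises from $\mathcal D$ by adding arrows between vertices at distance at least three. Then $[\mathcal D^+]$ and the added pairs determine $[\mathcal D]$, whose v-structures are those of $\mathcal D^+$ that use no new arrow.
- **(F4)** The class $\mathcal C_{-v}=[\mathcal D-v]$ depends only on $\mathcal C=[\mathcal D]$. Consequently every arrow of $\mathcal C_{-v}$ is an arrow of $\mathcal C$.

Call a graph *thin* if its degrees are at most $500r^2$ and it has at most $p^{9/10}$ triangles. Deleting edges preserves thinness.

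**Lemma 2.** *Put $\theta=5r/p$. The following hold uniformly for $1\le m\le2n$.*

(i) *$N_{m-1}\le\theta N_m$.*

(ii) *$\mathbb P_m(G\text{ is not thin})\le e^{-r}$.*

(iii) *For every set $F$ of at most $p/4$ pairs, $\mathbb P_m(G\text{ is thin and contains }F)\le(120r/p)^{|F|}$.*

(iv) *If $m\ge n/2$, then $N_m\le(1+o(1))\,p^2N_{m-1}/m$.*

**Proof of (i).** For a set $A$ of arrows, let $N_m(A)$ count the classes with $m$ edges that have a member containing $A$. We prove (i) by induction on $m$, together with

$$N_m(A)\le(6r\theta)^{|A|}N_m. \tag{3.1}$$

Inequality (3.1) is trivial for $m=0$. Summed over the orientations of a set $F$ of pairs, it gives

$$\mathbb P_m(F\subseteq G)\le(60r^2/p)^{|F|}. \tag{3.2}$$

By (3.2) for $m-1$, a given pair is at distance at most two with probability $O(r^4/p)=o(1)$. For each class with $m-1$ edges and each pair at larger distance, add to a member the arrow on that pair that agrees with a topological order. By (F3),
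$$(1-o(1))\binom p2N_{m-1}\le mN_m .$$
Since $m\le2n$, this proves (i).

For (3.1), we may assume that $A$ is nonempty and acyclic. Choose a vertex $z$ that is a head but not a tail in $A$. Let $R$ be its parent set in $A$, and let $A'$ be $A$ without the arrows into $z$. For each class counted by $N_m(A)$, choose a member $\mathcal D\supseteq A$. Let $P$ be the set of parents of $z$ in $\mathcal D$ outside $R$, and let $K$ be the set of universal vertices of $P$.

Delete the arrows from $R\cup K$ to $z$. The new DAG contains $A'$, and $K$ is a clique in it. By (F1) and (F2), its class and $K$ determine $[\mathcal D]$.

A graph with at most $2n$ edges has at most $c_i$ cliques of size $i$, where $c_0=1$, $c_1=p$ and $c_i=(4n)^{i/2}$ for $i\ge2$. The last bound counts closed walks, using that the squared adjacency eigenvalues sum to at most $4n$. Since $\theta\sqrt n=o(1)$, we have $\sum_{i\ge2}c_i\theta^i=o(1)$. By induction,

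$$N_m(A)\le\sum_{i\ge0}c_iN_{m-|R|-i}(A')\le(1+5r+o(1))\,\theta^{|R|}(6r\theta)^{|A'|}N_m. \tag{3.3}$$

As $|R|\ge1$, this proves (3.1).

**Proof of (ii).** Let $d=\lceil500r^2\rceil$. By (3.2), some degree is at least $d$ with probability at most $p(60er^2/d)^d\le pe^{-d}$.

Let $q=\lceil e^2(60r^2)^3\rceil$. There are $q$ edge-disjoint triangles with probability at most $(60r^2)^{3q}/q!\le e^{-q}$.

Every triangle shares an edge with a triangle of any maximal edge-disjoint family. Outside the two events above, there are therefore at most $3qd=O(r^8)=o(p^{9/10})$ triangles.

**Proof of (iii).** Let $N'_m(A)$ count the thin classes among those counted by $N_m(A)$. It suffices to show that $N'_m(A)\le(12\theta)^{|A|}N_m$ for $|A|\le p/4$. We use induction on $|A|$, with the notation above.

The argument for (3.3) bounds the number of classes with $|K|\ne1$ by
$$(1+o(1))\,\theta^{|R|}(12\theta)^{|A'|}N_m.$$

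If $K=\{y\}$, delete only the arrows from $R$ to $z$. The new class and $y$ again determine $[\mathcal D]$. In the new completed PDAG, the ordered pair $(y,z)$ has one of three properties:

- the edge $yz$ lies in a triangle;
- it is undirected and lies in no triangle;
- $\Pi_z=\{y\}$.

Indeed, the first holds if $|P|\ge2$. If $P=\{y\}$, then either $yz$ is undirected or the third holds.

The undirected edges in no triangle form a forest, by chordality. A thin class therefore has at most $6p^{9/10}+2p+p\le5p$ ordered pairs with one of these properties.

The family counted by $N'_{m-|R|}(A')$ is invariant under permutations of the vertices not incident with $A'$. There are at least $p/2$ such vertices, and $z$ is one of them. So the average number of possible $y$ over this family is at most $10$. The case $|K|=1$ thus contributes at most $10N'_{m-|R|}(A')$. Adding the two cases completes the induction.

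**Proof of (iv).** Choose a member $\mathcal D$ of each thin class with $m$ edges. Call $x\to z$ *exceptional* if the set of other parents of $z$ has a universal vertex. If $z$ has in-degree $d$ and receives an exceptional arrow, it is the sink of at least $d-2$ triangles. Hence at most $3p$ arrows are exceptional.

For any other arrow $x\to z$, the pair $(x,z)$ and the class obtained by deleting it determine $[\mathcal D]$, by (F1) and (F2). Thus $(m-3p)(1-e^{-r})N_m\le p^2N_{m-1}$. □

In particular, part (i) gives

$$\nu(n_{\mathcal C}<n-r)\le\sum_{i>r}\theta^i\le e^{-r}. \tag{3.4}$$

**Lemma 3.** *For $m\le n$ and every set $F$ of pairs,*
$$\mathbb P_m(G\text{ has no edge in }F)\le(2r+1)^p\exp(-2m|F|/p^2).$$

**Proof.** An acyclic orientation of a graph is determined by its in-degrees, as one sees by removing sources successively. So a graph with $m$ edges is the skeleton of at least one class and of at most $\prod_v(\deg v+1)\le(2r+1)^p$ classes. The proportion of graphs with $m$ edges that avoid $F$ is at most $(1-|F|/\binom p2)^m$. □

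### 3.3. Typical completed PDAGs

Set
$$k=\Big\lceil\sqrt{r\max\{s,\,r/\log p\}}\Big\rceil,\qquad \delta=\Big(\frac{\rho\log r}{r}\Big)^{1/3}.$$
Then $s=o(k)$, $k=o(r)$, $r=o(k\log p)$ and $\delta=o(1)$.

A vertex $z\ne v$ is *$v$-deep* if, in $\mathcal C_{-v}$, some directed path with $\rho$ arrows ends at $z$ and another starts at $z$. We call $\mathcal C\in\mathcal S_p^n$ *typical* if it is thin, $n_{\mathcal C}\ge n-r$, and the following hold.

- **(T1)** Whenever $1\le|X|\le2s+2$, fewer than $k$ edges of $B_{\rho+1}(\mathcal C,X)$ lie outside a breadth-first forest rooted at $X$.
- **(T2)** For every $v$, all but $2\delta p$ vertices are $v$-deep.
- **(T3)** In every member of $\mathcal C$, each vertex $v$ with at least $p/2-2$ nondescendants has at least $2k$ parents that are $v$-deep. Each $v$ with at least $p/2-2$ nonancestors has at least $2k$ children that are $v$-deep.

**Lemma 4.** *$\nu(\mathcal C\text{ is not typical})\le e^{-r/2+o(r)}$.*

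**Proof.** By (3.4) and Lemma 2(ii), it suffices to bound the $\mathbb P_m$-probability that a class is thin and fails one of the conditions, uniformly for $n-r\le m\le n$.

*Condition (T1).* Suppose it fails for a given $X$. Take $k$ nonforest edges together with the forest paths from $X$ to their $2k$ endpoints. This subgraph has at most $k(2\rho+3)\le p/4$ edges.

Describe the paths one at a time. Each branches off at one of at most $4k\rho$ vertices already present. It then adds $\ell$ new vertices and $\ell$ edges, where $0\le\ell\le\rho+1$. The ends of the paths specify the $k$ remaining edges. By Lemma 2(iii), the probability is at most

$$\Big[\Big(4k\rho\sum_{\ell=0}^{\rho+1}(120r)^\ell\Big)^2\,\frac{120r}{p}\Big]^k\le\Big[\frac{64k^2\rho^2(120r)^{2\rho+3}}{p}\Big]^k\le p^{-\varepsilon k/2}.$$

There are at most $p^{2s+2}$ sets $X$, so the total is at most $e^{-r}$.

*Condition (T2).* Among the vertices that are not $v$-deep, first take those at which no directed path of $\mathcal C_{-v}$ with $\rho$ arrows ends. Group them by the length of the longest directed path ending there. Group the others by the length of the longest directed path starting there. This gives at most $2\rho$ groups, none containing an arrow of $\mathcal C_{-v}$.

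Discard the vertices that lie in triangles. There are at most $3p^{9/10}\le\delta p-1$ of them. By chordality, each group now induces a forest and splits into two independent sets.

If (T2) fails, $G$ therefore has $4\rho$ disjoint independent sets covering at least $\delta p$ vertices. By convexity they contain at least $\delta^2p^2/(9\rho)$ pairs. By Lemma 3, the probability is at most

$$(4\rho+1)^p(2r+1)^p\exp\Big(-\frac{p\log r}{5\delta}\Big)\le e^{-p}.$$

*Condition (T3).* Fix $v$ and put $j=\lfloor r/2\rfloor$. Let $\mathcal B$ be the set of thin classes with $m$ edges that satisfy (T2) but fail the statement about the parents of $v$. For each $\mathcal C\in\mathcal B$, choose a member $\mathcal D$ witnessing the failure.

In $\mathcal D$, at least $(1/2-o(1))p$ nondescendants of $v$ are $v$-deep and at distance at least three from $v$. By the degree bound, they contain at least $((1/2-o(1))p)^j/j!$ independent sets $J$ of size $j$. For each such $J$, add all arrows from $J$ to $v$. This gives a DAG, whose class we call $\mathcal C^+$.

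By (F3), $\mathcal C^+$ and $J$ determine $\mathcal C$. We bound the number of possible $J$ for a given $\mathcal C^+$. Since $\mathcal C^+_{-v}=\mathcal C_{-v}$, the $v$-deep vertices have not changed. The new arrows lie in v-structures. So $J$ is contained in the set of $v$-deep parents of $v$ in $\mathcal C^+$, which has fewer than $j+2k$ elements. There are thus at most $\binom{j+2k}{2k}=e^{o(r)}$ possibilities. By Lemma 2(iv),

$$|\mathcal B|\,\frac{((1/2-o(1))p)^j}{j!}\le e^{o(r)}N_{m+j}\le e^{o(r)}(p/r)^jN_m.$$

Hence $|\mathcal B|/N_m\le e^{o(r)}j!\,(2/r)^j=e^{-r/2+o(r)}$.

For the statement about children, choose $J$ among the nonancestors and add arrows from $v$ to $J$. Each $z\in J$ has a parent in $\mathcal C_{-v}$. That parent is not in $J$ and is not adjacent to $v$. So the new arrows again lie in v-structures, and the same count applies. A union bound over $v$ and the two statements costs a factor $2p=e^{o(r)}$. □

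### 3.4. Safe operators preserve initial halves

In this subsection $\mathcal C$ is typical and $\mathcal D$ is one of its members.

Let $v\in X$ with $|X|\le2s+2$, and fix a forest as in (T1). A neighbour $z\notin X$ of $v$ is *clean* if $vz$ is a forest edge and no nonforest edge of the ball meets the subtree rooted at $z$. A clean neighbour is adjacent to no other vertex of $X$ and has no common neighbour with $v$.

**Lemma 5.** *If $v$ has at least $p/2-2$ nondescendants in $\mathcal D$, then $\mathcal C$ contains an arrow $z\to v$ with $z$ clean and $v$-deep. If $v$ has at least $p/2-2$ nonancestors, then $\mathcal C$ contains such an arrow $v\to z$.*

**Proof.** Each nonforest edge prevents at most two neighbours of $v$ from being clean. So (T1) and (T3) give a clean $v$-deep parent, or child, $z$ in $\mathcal D$. By (F4), $z$ has a parent $z'\ne v$ in $\mathcal C$. Since $z'$ is not adjacent to $v$, the vertices $z$ and $v$ have different parent sets. The edge between them is therefore directed in $\mathcal C$. □

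**Lemma 6.** *Let $\mathcal D'$ be a consistent extension of a graph obtained from $\mathcal C$ by modifying at most $s$ pairs, possibly none. Let $|U|=\lfloor p/2\rfloor$. Suppose that no arrow of $\mathcal D'$ enters $U$, and that every vertex outside $U$ has at least $p/2-2$ nondescendants in $\mathcal D$. Then $U$ is an initial half of $[\mathcal D']$.*

**Proof.** Let $u\to w$ be an arrow of $\mathcal D'$ leaving $U$. Apply Lemma 5 to $w$, with $X$ consisting of $u$, $w$ and the endpoints of the modified pairs. The clean parent $z$ gives a v-structure $u\to w\leftarrow z$ in $\mathcal D'$. So $u\to w$ is an arrow of $[\mathcal D']$. □

If no arrow of $\mathcal D$ enters $U$, then all vertices of $U$ are nondescendants of every vertex outside $U$. Taking $\mathcal D'=\mathcal D$, we obtain

$$\mathcal H(\mathcal C)=\{U:\ |U|=\lfloor p/2\rfloor,\ \text{no arrow of }\mathcal D\text{ enters }U\}\ne\emptyset. \tag{3.5}$$

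**Lemma 7.** *If $\mathcal C'$ is the result of a $\rho$-safe operator on $\mathcal C$ that modifies at most $s$ pairs, then $\mathcal H(\mathcal C)\subseteq\mathcal H(\mathcal C')$.*

**Proof.** Let $U\in\mathcal H(\mathcal C)$, and let $X$ be the set of endpoints of the modified pairs. By Lemma 6, it suffices to show that the modified graph has no edge $w\to u$ or $w-u$ with $u\in U$ and $w\notin U$.

Suppose it has one. Then $u,w\in X$. We construct a completed PDAG $\mathcal C^*$ which shows that the operator is not safe. Write $B=B_\rho(\mathcal C,X)$.

*Step 1: two paths to the boundary.* Lemma 5 gives a clean $w$-deep parent $z_1$ of $w$ and a clean $u$-deep child $y_1$ of $u$. By (F4), $\mathcal C$ contains paths

$$z_{\rho+1}\to z_\rho\to\dots\to z_1\to w,\qquad u\to y_1\to\dots\to y_\rho.$$

By cleanness, these paths follow forest edges in the subtrees at $z_1$ and $y_1$. So $z_i$ and $y_i$ are at distance $i$ from $X$.

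Put $a=z_\rho$ and $b=y_\rho$. Then $\{a\}$ is a chain component of $B$, and $a$ has a parent outside $B$. Every path in the skeleton of $B$ from $a$ to $b$ visits $w$ and later $u$, so it enters $U$ against an arrow. Thus $B$ has no partially directed path from $a$ to $b$.

*Step 2: a new exterior.* Start from $B$ alone, and use vertices of $V$ outside $B$ as new vertices.

For each chain component $\tau$ of $B$ that has, in $\mathcal C$, a parent outside $B$, add two new nonadjacent vertices with arrows to every vertex of $\tau$. The old outside parent is adjacent to all of $\tau$, so all of $\tau$ is at distance exactly $\rho$ from $X$.

Let $g$ be one of the new parents of $a$. Add $b\to g\leftarrow g'$, where $g'$ is another new vertex.

By thinness, $B$ has at most $4s(500r^2)^\rho=o(p)$ vertices. By (T1), the construction so far uses $o(p)$ vertices and $o(p)$ edges. Bring the number of edges up to $n_{\mathcal C}$ with a separate undirected graph, consisting of a clique and one vertex joined to part of it. This needs at most $\sqrt{2n}+2$ further vertices. Leave the remaining vertices isolated.

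The graph $\mathcal C^*$ so obtained satisfies $n_{\mathcal C^*}=n_{\mathcal C}$ and $B_\rho(\mathcal C^*,X)=B$.

*Step 3: $\mathcal C^*$ is a completed PDAG.* A partially directed cycle would have to use $b\to g\to a$ and then run from $a$ to $b$ inside $B$. Step 1 excludes this. The chain components are chordal, and vertices in the same component have the same parents. Every new arrow lies in a v-structure.

Consider an arrow $x\to y$ of $B$. If a configuration protecting it in $\mathcal C$ lies inside $B$, that configuration survives. Otherwise $x$ or $y$ has a parent outside $B$ in $\mathcal C$. That endpoint has received a new parent other than $g$, which is not adjacent to the other endpoint. This gives configuration (a) or (b). So Lemma 1(ii) applies.

*Step 4: the operator fails on $\mathcal C^*$.* The modified graph of $\mathcal C^*$ contains the directed path

$$u\to y_1\to\dots\to b\to g\to a\to\dots\to z_1\to w,$$

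because each of its arrows has an endpoint outside $X$. A consistent extension containing $w\to u$ would have a cycle. The only alternative is to orient an undirected edge $w-u$ as $u\to w$. That creates the new v-structure $z_1\to w\leftarrow u$. Hence no consistent extension exists, contradicting safety. □

### 3.5. Proof of Proposition 1

Let $\mathcal Y$ be the set of typical classes with $n-1$ edges. By Lemma 2(i), Lemma 2(iv) and Lemma 4,
$$\nu(\mathcal Y)\ge(1-o(1))\,r/p\ge2/p.$$
We claim that each $\mathcal C\in\mathcal Y$ has a successor $\mathcal C'$ under the operators of [1] such that one of $\mathcal H(\mathcal C)$ and $\mathcal H(\mathcal C')$ strictly contains the other.

Take a topological order of a member $\mathcal D$. Let $U$ consist of its first $\lfloor p/2\rfloor$ vertices, let $u$ be the last of these, and let $w$ be the next vertex. Lemma 5 gives clean parents to $u$ and to every later vertex. An undirected neighbour of $u$ or $w$ would be adjacent to that vertex's clean parent, so neither has one.

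Form $\mathcal D'$ by deleting $u\to w$ if it is present, and by inserting $w\to u$ otherwise. As $u$ and $w$ are consecutive, $\mathcal D'$ is acyclic. Its new v-structures use only edges at $u$ or $w$, all of which are directed in the modified graph. So $\mathcal D'$ is a consistent extension for the corresponding DeleteD or InsertD.

Let $x\to y$ be any arrow of $\mathcal D'$ with $y\notin U\setminus\{u\}$. Lemma 5 with $X=\{u,w,x,y\}$ places it in a v-structure. This gives validity and $\mathbf{dd}_2$ or $\mathbf{id}_3$, respectively. Thus $\mathcal C'=[\mathcal D']$ is a successor of $\mathcal C$.

For an insertion, (3.5) gives $\mathcal H(\mathcal C')\subseteq\mathcal H(\mathcal C)\setminus\{U\}$. For a deletion, Lemma 6 shows that $\mathcal H(\mathcal C')$ contains $\mathcal H(\mathcal C)$ and also the new set $(U\setminus\{u\})\cup\{w\}$. This proves the claim.

The pairs $\{\mathcal C,\mathcal C'\}$ are distinct, since $\mathcal C'\notin\mathcal Y$. By reversibility, each gives a transition that loses an initial half. Every transition has stationary probability $1/\sum_{\mathcal C}M(\mathcal C)\ge p^{-3}/|\mathcal S_p^n|$. Summing over $\mathcal Y$ proves the proposition. □

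### 3.6. Proof of Theorem 2

**Proof of (i).** By Lemma 4 and the upper bound on $\pi/\nu$, we may choose $\beta=e^{-r/2+o(r)}$ with $\pi(\mathcal C\text{ is not typical})\le\beta$. By stationarity, $e_0,\dots,e_t$ are all typical with probability at least $1-(t+1)\beta$. On this event, (3.5) and Lemma 7 give the assertion. □

**Proof of (ii).** For $|U|=\lfloor p/2\rfloor$, let $\mathcal A_U=\{\mathcal C:U\in\mathcal H(\mathcal C)\}$. By symmetry, $\nu(\mathcal A_U)$ has the same value $\gamma$ for all $U$.

Let $U$ and $U'$ be independent uniformly random sets of this size. By Jensen's inequality, $\gamma^2\le\mathbb E\,\nu(\mathcal A_U\cap\mathcal A_{U'})$. By the hypergeometric tail bound, $|U\setminus U'|=|U'\setminus U|\ge p/5$ except with probability $e^{-\Omega(p)}$.

If both sets are initial halves, no edge joins $U\setminus U'$ to $U'\setminus U$, since it would have to point both ways. Lemma 3 and (3.4) therefore give

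$$\gamma^2\le e^{-\Omega(p)}+e^{-r}+(2r+1)^pe^{-2(n-r)/25}\le3e^{-r}.$$

Enlarging $\beta$ if necessary, we have $\pi(\mathcal A_U)\le\beta$ for every $U$, still with $\beta=e^{-r/2+o(r)}$.

For each typical $\mathcal C$, choose $U(\mathcal C)\in\mathcal H(\mathcal C)$. Then
$$\|Q^t(\mathcal C,\cdot)-\pi\|_{\rm TV}\ge Q^t(\mathcal C,\mathcal A_{U(\mathcal C)})-\beta .$$
Averaging over $\mathcal C\sim\pi$ and using (i) proves (ii). □

**Proof of (iii).** Write $Z=|\mathcal H(\mathcal C)|$, and let $h_0$ be an integer median of $Z$ under $\nu$. By the claim in Subsection 3.5, each state of $\mathcal Y$ either has $Z\ne h_0$ or has a neighbour with $Z\ne h_0$ in the chain of [1]. Each state has at most $p^3$ such neighbours, so
$$\nu(Z\ne h_0)\ge\frac{\nu(\mathcal Y)}{1+p^3}\ge p^{-4}.$$

For $h=h_0$ or $h=h_0+1$, both $\mathcal A=\{Z\ge h\}$ and its complement therefore have $\nu$-probability at least $p^{-4}/2$. Their $\pi$-probabilities are at least $e^{-o(r)}$. By Lemma 7, a local chain can leave $\mathcal A$ only from a state that is not typical. These states have $\pi$-probability at most $\beta$. □
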